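# Which Shrinkage Estimators Have the Oracle Property in Factor Models, and What Does Stability Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Caner and Han (2013) expect shrinkage of the factor loadings to deliver stability, the oracle property and optimal risk together, and they ask which shrinkage estimators have the oracle property. This paper answers the question for group penalties with nonrandom tuning and finds the exact trade-off between stability and risk.

Under their moment assumptions, we give a necessary and sufficient condition for the oracle property. Neither the group bridge nor the group LASSO meets it. We then characterize the penalties that match the oracle's risk uniformly over factor strengths, assuming proportional $N$ and $T$, a bounded number of randomly oriented factors, and errors with a regular limiting spectrum. With i.i.d. normal errors such penalties must have logarithmic tails. With enough dependence there are none.

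For orthogonally invariant errors, we find the minimax risk among all estimators with Lipschitz constant $L$. For $L=1$, which covers every convex penalty on the common component, the group LASSO is exactly minimax for all sample sizes and numbers of factors. For $L>1$ we obtain the limit for a fixed number of factors, proportional $N$ and $T$, and a regular error spectrum without gaps. In square panels with i.i.d. normal errors, this limit is three times the oracle's risk at $L=1$ and first equals it at $L=2$.

Key words: common factors, minimax risk, oracle property, stability, weak factors

## 1 Introduction

Factor models summarize a large panel by a few common series, and their use starts with a decision on how many factors to keep. Information criteria (Bai and Ng, 2002) and eigenvalue methods (Onatski, 2010) keep or discard each principal component. Caner and Han (2013, CH hereafter) propose instead to penalize the columns of the loading matrix with a group bridge penalty.

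CH hope to carry three properties of shrinkage over to factor models: the stability emphasized by Breiman (1996), the efficiency of an oracle who knows the model, and optimal risk. They leave open the behavior of the group LASSO, the case of weak factors, and the description of all shrinkage estimators with the oracle property. It is not clear that the three properties are compatible. In a regression of fixed dimension, consistent selection makes the scaled maximal risk diverge (Leeb and Pötscher, 2008).

In this paper, we determine when they are compatible. First, we characterize the penalties with the oracle property under the assumptions of CH. The group bridge is not among them, and we give a counterexample to its selection consistency. Second, we characterize the penalties whose risk matches the oracle's at every factor strength. Third, and most importantly, we compute the smallest maximal risk that any estimator with a given Lipschitz constant can achieve. These last two results use stronger conditions on the errors, stated in Section 2.1. Finally, for i.i.d. normal errors we remove the upper bound on the number of factors and find a threshold at an aspect ratio of $1/9$.

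The closest earlier work is on matrix denoising. For fixed factor strengths, the limiting loss of a shrinkage rule and the rule that minimizes it are known (Shabalin and Nobel, 2013; Nadakuditi, 2014; Gavish and Donoho, 2017). These formulas rest on Benaych-Georges and Nadakuditi (2012); see also Onatski (2012). Gavish and Donoho (2014) obtain the worst-case constants for hard, soft and optimal shrinkage of square matrices. We use the same loss formula. Our second result adds uniformity over strengths that may diverge at different rates, together with a converse.

Donoho and Gavish (2014) compute the maximal risk of soft thresholding, which is the group LASSO in our setting; Bai and Ng (2019) study it in factor models. Nadakuditi (2014) points out that convex singular value penalties are suboptimal, and Celentano and Montanari (2022) establish a barrier for convex penalties in regression. Fan and Li (2001) relate stability to continuity, and Zhang (2010) measures a penalty by its concavity. Our lower bounds cover all Lipschitz estimators, whether or not they come from a penalty. To our knowledge, the resulting trade-off is new.

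Section 2 presents the model, the assumptions and the results. Section 3 works out the square case. Section 4 concludes. Proofs are in the appendix.

## 2 The Model

We observe the $T\times N$ matrix $X=F^0\Lambda^{0\prime}+e$, where the common component has unknown rank $r$. Let $m=\min(N,T)$ and $n=\max(N,T)$, and write

$$Y=X/\sqrt n=M+Z,\qquad M=F^0\Lambda^{0\prime}/\sqrt n,\qquad Z=e/\sqrt n. \tag{2.1}$$

After transposing if necessary, we treat $Y$, $M$ and $Z$ as $m\times n$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The strength of the $j$th factor is $x_j=\sigma_j(M)$, and $Y=\sum_jy_ju_jv_j'$ is the singular value decomposition. Limits are taken along a sequence with $m\to\infty$.

Let $\hat F^p$ contain the first $p\ge1$ principal components, with $\hat F^{p\prime}\hat F^p/T=I_p$. For a nonrandom, nondecreasing, lower semicontinuous penalty $\rho_n$, let $\hat\Lambda$ minimize

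$$\frac1{NT}\|X-\hat F^p\Lambda'\|^2+\frac1m\sum_{j=1}^p\rho_n\big(\sqrt{m/N}\,\|\Lambda^j\|\big), \tag{2.2}$$

where $\Lambda^j$ is the $j$th column of $\Lambda$. The group bridge has $\rho_n(t)=\gamma m^{-\alpha}t^{2\alpha}$ with a fixed $0<\alpha<1/2$. The group LASSO has $\alpha=1/2$.

Problem (2.2) separates across columns. The estimate of $M$ and the number of nonzero columns of $\hat\Lambda$ are

$$\hat M=\sum_{j\le p}\eta_n(y_j)u_jv_j',\qquad \hat r=\#\{j\le p:\eta_n(y_j)>0\}, \tag{2.3}$$

where $\eta_n(y)$ minimizes $(y-t)^2+\rho_n(t)$ over $t\ge0$. The function $\eta_n$ is nondecreasing and satisfies $0\le\eta_n(y)\le y$. We call any such function a *rule*.

Conversely, every unbounded rule $\eta$ comes from the penalty

$$\rho(t)=2\int_0^t\{\eta^-(u)-u\}\,du,\qquad \eta^-(u)=\inf\{y:\eta(y)\ge u\}, \tag{2.4}$$

because the objective then has derivative $2\{\eta^-(t)-y\}$. We therefore describe penalties through their rules.

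### 2.1 Assumptions

Each theorem states which of the following conditions it uses.

**1.** $E\|F_t^0\|^4<\infty$, the loadings are nonrandom and bounded, $F^{0\prime}F^0/T\to_p\Sigma_F$, and $\Lambda^{0\prime}\Lambda^0/N\to\Sigma_\Lambda$. Both limits are positive definite, and $\Sigma_\Lambda\Sigma_F$ has distinct eigenvalues. The errors have mean zero. With $\tau_{ij,ts}=Ee_{it}e_{js}$, the following quantities are uniformly bounded:

$$E|e_{it}|^8,\qquad \frac1T\sum_{s,t}\Big|\frac1N\sum_i\tau_{ii,st}\Big|,\qquad \frac1N\sum_{i,j}\max_t|\tau_{ij,tt}|,\qquad \frac1{NT}\sum_{i,j,s,t}|\tau_{ij,ts}|,$$

$$E\Big|\frac1{\sqrt N}\sum_i(e_{is}e_{it}-\tau_{ii,st})\Big|^4,\qquad \frac1N\sum_iE\Big\|\frac1{\sqrt T}\sum_tF_t^0e_{it}\Big\|^2.$$

Triangular arrays and $r=0$ are allowed.

**2.** $M$ is nonrandom, $E\|Z\|^2<\infty$, and $O_1ZO_2$ has the same distribution as $Z$ for all orthogonal $O_1$ and $O_2$.

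**3.** $m/n\to\beta\in(0,1]$. The empirical distribution of the singular values of $Z$ converges weakly in probability to a law $\mu$ whose support has a finite upper end $b$. Moreover,

$$\int t^2d\mu=1,\qquad \int(b-t)^{-2}d\mu=\infty,\qquad mE(\|Z\|_{op}-b-\varepsilon)_+^2\to0\ \text{ for all }\varepsilon>0.$$

**4.** If any fixed number of columns of $Z$ are set to zero, the largest gap between consecutive singular values tends to zero in probability.

Assumption 1 collects Assumptions 1–5 of CH and is used only in Theorem 1.

Assumption 2 leaves the shape of the error spectrum free, so it allows serial and cross-sectional dependence of unknown orientation. For the estimators (2.3) it has a second reading. The errors need not be invariant, provided the singular vectors of $M$ are uniformly distributed and independent of them. We then say that the factors are randomly oriented.

Assumption 3 normalizes the average error variance to one and excludes outlying error eigenvalues. Its second condition holds at the usual square-root edge. I.i.d. $N(0,1)$ errors satisfy Assumptions 2–4 with $b=1+\sqrt\beta$.

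### 2.2 Theoretical Results

Fix $p$. Let $\hat\Lambda^{o}$ contain the least squares loadings on the first $r$ principal components, followed by $p-r$ zero columns. A sequence of rules has the *oracle property* if, in every model satisfying Assumption 1 with $r\le p$,

$$P(\hat r=r)\to1\qquad\text{and}\qquad N^{-1}\|\hat\Lambda-\hat\Lambda^o\|^2=o_p(1/m).$$

**Theorem 1:** *A sequence of rules has the oracle property if and only if, for every $K\ge1$,*

*(i) $\eta_n(Km^{1/4})=0$ for all large $m$, and*

*(ii) $\sup\{y-\eta_n(y):\sqrt m/K\le y\le K\sqrt m\}\to0$.*

*No nonrandom tuning of the group bridge or the group LASSO satisfies both conditions. If $\gamma=o(\sqrt m)$, as CH require, then for every $r<p$ there is a Gaussian model satisfying Assumption 1 in which the group bridge has $P(\hat r=p)\to1$.*

Hard thresholding, SCAD and MCP satisfy (i) and (ii) when their threshold is of order strictly between $m^{1/4}$ and $m^{1/2}$.

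The last statement shows that Theorem 2(i) of CH needs an additional condition, such as $\|e\|_{op}^2=O_p(n)$. Their proof uses Lemma 4 of Bai and Ng (2002). The difficulty with that lemma is known from Bai and Ng (2006) and Amengual and Watson (2007).

The oracle property says nothing about weak factors. To describe them, define for $y>b$

$$\phi(y)=\int\frac{y\,d\mu(t)}{y^2-t^2},\qquad \theta(y)=\frac1{\phi(y)\{\beta\phi(y)+(1-\beta)/y\}},\qquad \eta^*(y)=\frac{2\theta(y)}{\theta'(y)},$$

$$\ell(y,c)=\theta(y)-2c\,\eta^*(y)+c^2. \tag{2.5}$$

A factor of squared strength $\theta(y)$ produces a singular value near $y$, and giving that component weight $c$ costs $\ell(y,c)$. The minimizer $\eta^*$ is the shrinker of Nadakuditi (2014).

When all factors are strong and $r$ is known, principal components lose $\nu\equiv1+\beta$ per factor (Lemma 4). We say that a sequence of rules has the *uniform oracle property* if

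$$\sup_MP(\hat r>\operatorname{rank}M)\to0,\qquad \limsup\,\sup_M\big\{E\|\hat M-M\|^2-\nu\operatorname{rank}M\big\}\le0, \tag{2.6}$$

where the suprema run over all $M$ of rank at most $p$.

**Theorem 2:** *Let Assumptions 2–3 hold and let $p$ be fixed. A sequence of rules has the uniform oracle property if and only if*

*(i) $P\{\eta_n(\|Z\|_{op})=0\}\to1$, and*

*(ii) $\limsup\,\sup_{y\ge b+\varepsilon}\ell(y,\eta_n(y))\le\nu$ for every $\varepsilon>0$.*

*For such rules, $P(\hat r=r)\to1$ whenever $M$ has rank $r\le p$ and $\liminf x_r^2>\nu$.*

*Such rules exist if and only if $\ell(y,\eta^*(y))\le\nu$ for all $y>b$. Otherwise the risk bound in (2.6) fails for every estimator $\sum_{j\le p}c_ju_jv_j'$, even with data-dependent weights $c_j$.*

The selection statement does not require $\Lambda^{0\prime}\Lambda^0$ to diverge. The families in Theorems 1 and 2 are disjoint: protection against all the errors allowed by Assumption 1 requires a diverging threshold, while (2.6) requires a bounded one. The next corollary makes the second family explicit.

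**Corollary 1:** *Let Assumptions 2–3 hold and let $p$ be fixed.*

*(i) With i.i.d. $N(0,1)$ errors, the rule*

$$\eta_n(y)=(y-\nu/y)\,1\{y>1+\sqrt{m/n}+n^{-1/4}\}$$

*has the uniform oracle property. Every pointwise subsequential limit $\eta$ of rules with that property satisfies*

$$\limsup_{y\to\infty}\big|y\{y-\eta(y)\}-\nu\big|\le\sqrt{1-\beta+\beta^2}. \tag{2.7}$$

*The group bridge, the group LASSO, hard thresholding, and SCAD and MCP with fixed shape parameters all fail under every nonrandom tuning.*

*(ii) For general errors, let $\Delta=\int t^4d\mu-\nu$. No sequence of rules has the uniform oracle property if $\Delta>(1-\beta+\beta^2)/(3\nu)$.*

The right side of (2.7) is smaller than $\nu$, so large components must be shrunk by an amount of exact order $1/y$. By (2.4), the limiting penalty grows logarithmically. The bridge shrinks large components too much, and penalties that become flat shrink them too little.

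We now allow any estimator $f(Y)$. We call it *$L$-stable* if

$$\|f(Y)-f(\tilde Y)\|\le L\|Y-\tilde Y\|\quad\text{for all }Y,\tilde Y.$$

A revision of the data then changes the fitted common component by at most $L$ times the size of the revision.

Stability is tied to convexity. If $\Omega(A)+\omega\|A\|^2$ is closed and convex for some $0\le\omega<1$, the minimizer of $\|Y-A\|^2+\Omega(A)$ is $(1-\omega)^{-1}$-stable. In particular, every convex penalty on the common component gives $L=1$. The group bridge rule has a jump, so it is not $L$-stable for any $L$.

Define

$$R_{m,n}(L,r)=\inf_{f\ L\text{-stable}}\ \sup_{\operatorname{rank}M\le r}E\|f(M+Z)-M\|^2 .$$

The following theorem is our main result.

**Theorem 3:** *(i) Under Assumption 2, for all $1\le r\le m\le n$,*

$$R_{m,n}(1,r)=\frac{r(m+n-r)}{mn}E\|Z\|^2+\min_{\tau\ge0}\Big\{r\tau^2+E\sum_j(\sigma_j(Z_{22})-\tau)_+^2\Big\}, \tag{2.8}$$

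*where $Z_{22}$ is the lower right $(m-r)\times(n-r)$ block of $Z$. The group LASSO with $p=m$ and the minimizing threshold $\tau$ attains this value.*

*(ii) Under Assumptions 2–4, for every fixed $r\ge1$ and $L\ge1$,*

$$R_{m,n}(L,r)\to rR(L),\qquad R(L)=\min_\eta\ \sup_{y>b}\ell(y,\eta(y)), \tag{2.9}$$

*where the minimum is over $L$-Lipschitz functions that vanish on $[0,b]$. The limit is attained by estimators that do not depend on $r$.*

For normal errors, Donoho and Gavish (2014) identified (2.8) as the risk of optimally tuned soft thresholding. Part (i) shows that no other convex penalty, and no other 1-stable procedure, has a smaller maximal risk. Part (ii) measures what is gained by giving up some stability.

**Corollary 2:** *Let the errors be i.i.d. $N(0,1)$ and $m/n\to\beta\in(0,1]$. The minimum in (2.9) is attained by*

$$\eta_L(y)=\min\{\eta^*(y),\,L(y-b)\},\qquad y>b. \tag{2.10}$$

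*We have $R(1)=\nu+b^2$. Moreover, $R(L)=\nu$ if and only if*

$$L\ge L^*\equiv\sup_{y>b}\frac{c_-(y)}{y-b},$$

*where $c_-(y)$ is the smaller root of $\ell(y,c)=\nu$. We always have $1<L^*<\infty$, and $L^*=2$ when $\beta=1$.*

Thus, for i.i.d. normal errors, the three properties sought by CH can be combined exactly when $L\ge L^*$. Section 2.3 gives the estimator.

Our last result drops the upper bound on the number of factors. In the units of $X$, the benchmark becomes the parameter count $r(m+n-r)$. No estimator has maximal risk below this count minus $r$ (Donoho and Gavish, 2014, Theorem 9).

**Theorem 4:** *Let the errors be i.i.d. $N(0,1)$ and let $p=m$.*

*(i) Suppose that $t>0$ and $\kappa\equiv(\sqrt m+\sqrt n+t)^2\le2(n-m-1)$. The rule $\eta(y)=(y-\kappa/(ny))_+$ gives a 2-stable estimator. For every $M$ of any rank $r$,*

$$nE\|\hat M-M\|^2\le r(m+n-r)+2mn\,e^{-t^2/2},\qquad P(\hat r>r)\le e^{-t^2/2}.$$

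*If $nx_r^2>4\kappa$, then also $P(\hat r\ne r)\le e^{-t^2/2}$.*

*(ii) If $m/n\to\beta>1/9$, every sequence of rules with $P(\hat r>0)\to0$ at $M=0$ satisfies*

$$\liminf\ \sup_M\frac{nE\|\hat M-M\|^2}{mn}>1.$$

When $m/n\to\beta<1/9$, part (i) applies with $t=n^{1/4}$ and its remainder vanishes. Since $r(m+n-r)\le mn$, part (ii) shows that no single penalty achieves this above $1/9$. The rule in (i) is an adaptive group LASSO. It has the form of the positive-part estimator of Efron and Morris (1972); see also Chen, Dong and Chan (2013).

### 2.3 Computation

The estimator in Corollary 2 needs one singular value decomposition. Choose $\varepsilon_n\downarrow0$ slowly enough that $mE(\|Z\|_{op}-b-\varepsilon_n)_+^2\to0$, set $\eta_L=0$ below $b$, and compute

$$\hat M=\sum_{j\le m}\eta_L(y_j-\varepsilon_n)u_jv_j'.$$

This estimator is $L$-stable by Lemma 5. For $L\ge L^*$ its rule satisfies both conditions of Theorem 2.

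For its penalty (2.4), the function $\rho(t)+(1-1/L)t^2$ has the nonnegative, nondecreasing derivative $2\{\eta^-(t)-t/L\}$. Hence $\Omega(A)=\sum_j\rho(\sigma_j(A))$ satisfies the convexity condition above with $\omega=1-1/L$, and the overall objective is convex.

## 3 An Example: Square Panels

Let $N=T$ with i.i.d. $N(0,1)$ errors. Writing $y=x+1/x$ with $x>1$, we have

$$\ell(y,c)=2-x^{-2}+(c-x+1/x)^2.$$

The condition $\ell(y,\eta(y))\le2$ therefore reads $x-2/x\le\eta(y)\le x$. Corollary 2 gives

$$R(L)=\sup_{x>1}\Big\{2-x^{-2}+\big(2L-(L-1)x-(L+1)/x\big)_+^2\Big\}.$$

Table 1: Smallest maximal risk relative to the oracle, from the formula above

| $L$ | 1 | 1.25 | 1.5 | 1.75 | 2 or more |
|---|---|---|---|---|---|
| $R(L)/2$ | 3 | 1.45 | 1.20 | 1.08 | 1 |

A penalty needs concavity $\omega\ge1/2$ to match the oracle, and $\omega=1/2$ is enough. The corresponding rule is $\min\{2(y-2),\sqrt{y^2-4}\}$ for $y>2$.

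Now let the factors be randomly oriented and the errors be independent stationary Gaussian AR(1) series with unit variance and coefficient $a$. Assumption 3 holds by Silverstein and Choi (1995), Bai and Silverstein (1998) and Gaussian concentration. Here $\Delta=2a^2/(1-a^2)$. By Corollary 1(ii) and Theorem 2, no reweighting of a fixed number of leading principal components matches the oracle uniformly once $|a|>1/\sqrt{13}\approx0.277$.

## 4 Conclusions

We have characterized the group penalties with the oracle property, in its pointwise and uniform forms, and computed the cost of stability. With i.i.d. normal errors, convex penalties lose a factor between two and three in maximal risk when the number of factors is fixed. A specific amount of concavity removes the whole loss.

Several questions remain open. The rules that attain our bounds use the error variance and, under dependence, the law $\mu$. For $L>1$ we have found the complete trade-off only for fixed $r$. We have also not treated estimators that exploit a known form of error dependence, for example by prewhitening.

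## Appendix

Section A proves five lemmas. Section B proves the theorems and corollaries.

## A Proofs of Lemmas

Lemma 1 finds the size of the errors allowed by Assumption 1. Lemmas 2–4 give the limiting loss for arbitrary factor strengths. Lemma 5 describes stable estimators.

**Lemma 1:** (i) Under Assumption 1, $\|Z\|_{op}=O_p(m^{1/4})$.

(ii) For all $K$ and $J$ there is a Gaussian array $(e_{it})_{i,t\ge1}$ such that $P\{\sigma_J(Z)\ge Km^{1/4}\}\to1$. It satisfies Assumption 1 when the factors are i.i.d. standard normal and independent of it.

**Proof:** (i) We have $\|e\|_{op}^4\le\sum_{s,t}(\sum_ie_{is}e_{it})^2$. The squared means of the inner sums add up to $O(N^2T)$, and their variances add up to $O(NT^2)$. Hence $E\|Z\|_{op}^4=O(m)$.

(ii) Let $B_k=\{4^k,\dots,4^k+2^k-1\}$. With independent standard normal variables on the right side, set

$$e_{it}=\epsilon_{it}+\sum_k1\{i\in B_k\}g_{kt}+\sum_k1\{t\in B_k\}\tilde g_{ik}.$$

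Only $O(N)$ pairs $i,j\le N$ are equal or share a block, and likewise only $O(T)$ pairs $s,t\le T$. This gives the three covariance bounds.

The sum $\sum_ie_{is}e_{it}$ is a Gaussian quadratic form with variance $\sum_{i,j}(\tau_{ij,ss}\tau_{ij,tt}+\tau_{ij,st}\tau_{ij,ts})=O(N)$. Its fourth central moment is therefore $O(N^2)$. The bound involving the factors follows from independence.

Suppose $N\le T$; the other case is symmetric. The last $J$ blocks contained in $\{1,\dots,N\}$ have size at least $c_J\sqrt m$ for some $c_J>0$. Let the columns of $V$ be their normalized indicators. Then $eV$ has columns $|B_k|^{1/2}(g_{kt})_{t\le T}$, plus a matrix whose entries have variance at most two. Hence

$$\sigma_J(Z)\ge\sigma_J(eV)/\sqrt T\ge c_J^{1/2}m^{1/4}(1-o_p(1)).$$

Multiplying $e$ by a constant completes the proof. ■

Under Assumption 3, $\theta$ is strictly increasing. Let $x_c^2=\theta(b+)$. Define $\psi(x)=\theta^{-1}(x^2)$ for $x>x_c$, $\psi(x)=b$ for $0\le x\le x_c$, and $\psi(\infty)=\infty$.

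We use the phase transition theorem of Benaych-Georges and Nadakuditi (2012). Suppose that $Z$ is orthogonally invariant, $m/n\to\beta$, the empirical distribution of its singular values converges to $\mu$, and $\|Z\|_{op}\to b$. If $M$ has fixed rank and fixed nonzero singular values, then

$$\sigma_j(M+Z)\to_p\psi(x_j)\quad\text{for every fixed }j. \tag{A.1}$$

Their statement concerns almost sure convergence; this version follows by taking subsequences. By Weyl's inequality, (A.1) extends to convergent singular values.

**Lemma 2:** Under Assumptions 2–3:

(i) $\eta^*(b+)=0$, and $t\mapsto\psi(tx)$ has derivative $\eta^*(\psi(x))$ at $t=1$ for every $x\ge0$.

(ii) $\eta^*$ is nondecreasing and $\eta^*(y)\le y$.

(iii) As $y\to\infty$, we have $\theta(y)=y^2-\nu+o(1)$, $\eta^*(y)=y-\nu/y+O(y^{-3})$, and

$$\ell(y,\eta^*(y))=\nu+\frac{3\nu\Delta-(1-\beta+\beta^2)}{y^2}+O(y^{-4}).$$

We extend $\theta$, $\eta^*$ and $\ell$ to $y=b$ by continuity.

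**Proof:** (i) We have $-\phi'(y)=\int(y^2+t^2)(y^2-t^2)^{-2}d\mu\ge\phi(y)^2$. Also $-\phi'(y)\to\infty$ as $y\downarrow b$ by Assumption 3. Both factors of $1/\theta$ are decreasing, so

$$2/\eta^*=\theta'/\theta\ge-\phi'/\phi\ge(-\phi')^{1/2}\to\infty.$$

Differentiating $\theta(\psi(x))=x^2$ gives $x\psi'(x)=\eta^*(\psi(x))$ for $x>x_c$. For $x\le x_c$ the derivative in (i) is zero, where the case $x=x_c$ uses the mean value theorem.

(ii) By (A.1), $\psi$ is a limit of the convex 1-Lipschitz functions $x\mapsto\|xuv'+Z\|_{op}$, where $u$ and $v$ are unit vectors. So $x\psi'(x)$ is nondecreasing and at most $x$. Finally, $x\le\psi(x)$ because $\theta(y)\le y^2$.

(iii) Put $d=\beta+\nu\Delta$. Expanding $\phi$ in powers of $1/y$ gives

$$\theta=y^2-\nu-dy^{-2}+O(y^{-4}),\qquad y\eta^*=y^2-\nu-2dy^{-2}+O(y^{-4}).$$

Thus $\theta-\eta^{*2}=\nu+(3d-\nu^2)y^{-2}+O(y^{-4})$, which is the stated formula. ■

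**Lemma 3:** Let $A$ have rank $k$, with column and row projections $P$ and $Q$. Let $Y=A+W$, where $\|W\|_{op}\le K$ and $a=\sigma_k(A)\ge4K$. Let $Y_k$ be the best rank $k$ approximation of $Y$, with projections $\hat P$ and $\hat Q$. Then

$$\max\{\|\hat P-P\|_{op},\|\hat Q-Q\|_{op}\}\le2K/a,\qquad \|Y-Y_k-P^\perp WQ^\perp\|_{op}\le6K^2/a.$$

**Proof:** Since $P^\perp Y_k=P^\perp W\hat Q$ and $\sigma_k(Y)\ge a/2$, we get $\|\hat P-P\|_{op}=\|P^\perp\hat P\|_{op}\le2K/a$. The bound for $\hat Q$ is the same.

The matrix $S=Y-Y_k$ satisfies $S=\hat P^\perp S\hat Q^\perp$ and $\|S\|_{op}\le K$. It is therefore within $4K^2/a$ of

$$P^\perp SQ^\perp=P^\perp WQ^\perp-P^\perp W\hat QQ^\perp.$$

The last term has norm at most $2K^2/a$. ■

**Lemma 4:** Let Assumptions 2–3 hold. Suppose that $\operatorname{rank}M\le p$, with $p$ fixed, and $x_j\to\bar x_j\in[0,\infty]$ for each $j$.

(i) For each fixed $j$, $y_j\to_p\psi(\bar x_j)$. If all $\bar x_j$ are finite, then $u_j'Mv_j\to_p\eta^*(\psi(\bar x_j))$. If $M$ has rank one, then $y_1=\psi(x_1)+o_p(1)$.

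(ii) For any random weights with $y_j-c_j=O_p(1)$,

$$\Big\|\sum_{j\le p}c_ju_jv_j'-M\Big\|^2=\sum_{j:\,\bar x_j>x_c}\ell(y_j,c_j)+\sum_{j\le p:\,\bar x_j\le x_c}(\bar x_j^2+c_j^2)+o_p(1). \tag{A.2}$$

If all $|y_j-c_j|$ are bounded by a constant, the left side is uniformly integrable.

**Proof:** Let $k$ be the number of infinite limits. Write $M=M_1+M_2$, where $M_1$ consists of the first $k$ components. Apply Lemma 3 with $A=M_1$ and $W=M_2+Z$; if $k=0$, take $P=Q=0$. With $G=Z-P^\perp ZQ^\perp$, we obtain

$$Y-Y_k=M_2+P^\perp ZQ^\perp+o_p(1),\qquad Y_k-M_1=G+o_p(1). \tag{A.3}$$

The remainders have rank at most $4k$, so they are also small in Frobenius norm.

The compression $P^\perp ZQ^\perp$, viewed as an $(m-k)\times(n-k)$ matrix, is orthogonally invariant. By interlacing it has the same $\mu$ and $b$ as $Z$. So (A.1) gives, for all fixed $i$ and $t>0$,

$$\sum_{j\le i}\sigma_j\{Y-Y_k+(t-1)M_2\}\to_p\sum_{j\le i}\psi(t\bar x_{k+j}).$$

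Taking $t=1$ proves the convergence of $y_j$ for $j>k$. For $j\le k$ it follows from Weyl's inequality.

The left side is convex in $t$, and $\sum_{j\le i}u_{k+j}'M_2v_{k+j}$ is a subgradient at $t=1$. The limit is differentiable there by Lemma 2(i). A subgradient lies between the left and right difference quotients, so

$$u_j'M_2v_j\to_p\eta^*(\psi(\bar x_j)),\qquad j>k. \tag{A.4}$$

For a fixed unit vector $u$, invariance shows that $\|u'Z\|^2$ has mean $\|Z\|^2/m$ and variance $O(\|Z\|_{op}^4/m)$, conditionally on the singular values of $Z$. Hence $\|PZ\|^2\to_pk$, and in the same way $\|ZQ\|^2\to_pk\beta$. Also $E\|PZQ\|^2=k^2E\|Z\|^2/(mn)\to0$.

It follows that $\|G\|^2\to_pk\nu$. By Lemma 3, both $u_j'Gv_j$ and $u_j'Zv_j$ are $o_p(1)$ for $j\le k$.

If $M=x_1uv'$ with $x_1\to\infty$, then $x_1+u'Zv\le y_1\le x_1+u_1'Zv_1$. Since $\psi(x)-x\to0$, this completes (i).

For (ii), write the estimation error as $A_1+A_2$, where

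$$A_1=Y_k-M_1-\sum_{j\le k}(y_j-c_j)u_jv_j',\qquad A_2=\sum_{k<j\le p}c_ju_jv_j'-M_2.$$

Both are $O_p(1)$. By Lemma 3 and (A.3), $P^\perp A_1Q^\perp=o_p(1)$ and $A_2=P^\perp A_2Q^\perp+o_p(1)$, so their inner product vanishes in probability. Moreover,

$$\|A_1\|^2=k\nu+\sum_{j\le k}(y_j-c_j)^2+o_p(1),\qquad \|A_2\|^2=\sum_{k<j\le p}(x_j^2-2c_ju_j'M_2v_j+c_j^2).$$

Lemma 2(iii) and (A.4) turn these expressions into (A.2).

If $|y_j-c_j|\le K$, the error has rank at most $2p$ and operator norm at most $K+2\|Z\|_{op}$. Assumption 3 then gives uniform integrability. ■

**Lemma 5:** (i) If $\eta$ is $L$-Lipschitz and $\eta(0)=0$, then $Y\mapsto\sum_{j\le m}\eta(y_j)u_jv_j'$ is $L$-stable.

(ii) Under Assumption 2, the infimum defining $R_{m,n}(L,r)$ can be restricted to $L$-stable estimators $f(Y)=\sum_jc_ju_jv_j'$ in which $c=(c_1,\dots,c_m)$ is an $L$-Lipschitz function of $(y_1,\dots,y_m)$, and

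$$|c_j-c_k|\le L|y_j-y_k|,\qquad |c_j|\le Ly_j. \tag{A.5}$$

**Proof:** (i) This is standard. For symmetric $A$ and $B$ with eigenpairs $(a_i,p_i)$ and $(b_j,q_j)$,

$$\|g(A)-g(B)\|^2=\sum_{i,j}\{g(a_i)-g(b_j)\}^2(p_i'q_j)^2.$$

Apply this to the odd extension of $\eta$ and to symmetric matrices with off-diagonal blocks $Y$ and $Y'$.

(ii) We use the Hunt–Stein averaging argument. Replace $f(Y)$ by the average of $O_1'f(O_1YO_2)O_2'$ over uniformly distributed $O_1$ and $O_2$. The average is $L$-stable and equivariant. By Jensen's inequality its maximal risk is no larger.

A diagonal $Y$ is unchanged when the signs of row $j$ and column $j$ are both reversed, or when the sign of a column beyond the $m$th is reversed. Hence $f(Y)$ is diagonal, and its diagonal $c$ is an $L$-Lipschitz function of the diagonal of $Y$.

Exchanging $y_j$ and $y_k$ exchanges $c_j$ and $c_k$. Reversing the sign of $y_j$ reverses the sign of $c_j$. Applying stability to these two changes gives (A.5). ■

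## B Proofs of Theorems

**Proof of Theorem 1:** Under Assumption 1, $x_j/\sqrt m$ has a positive finite limit for $j\le r$. By Lemma 1(i), $|y_j-x_j|=O_p(m^{1/4})$ for all $j$. Also,

$$\frac mN\|\hat\Lambda-\hat\Lambda^o\|^2=\sum_{j\le r}\{y_j-\eta_n(y_j)\}^2+\sum_{r<j\le p}\eta_n(y_j)^2.$$

So (i) and (ii) are sufficient.

Suppose that $\eta_n(Km^{1/4})>0$ along a subsequence. Take any $r<p$, any admissible loadings, and the model of Lemma 1(ii) with $J=p+r$. Since $y_p\ge\sigma_{p+r}(Z)$, we have $P(\hat r=p)\to1$ along the subsequence. Thus (i) is necessary.

If (ii) fails, there are $\delta>0$ and a subsequence $t_n$ such that $t_n-\eta_n(t_n)\ge\delta$ and $t_n/\sqrt m$ has a positive finite limit. The one-factor model with $F_t^0=1$, all loadings equal to $t_n/\sqrt m$, and $e=0$ has $y_1=t_n$. It violates the oracle property, so (ii) is necessary.

Finally, let $\rho_n(t)=\gamma m^{-\alpha}t^{2\alpha}$ with $0<\alpha\le1/2$. The equality $\eta_n(y)=0$ implies $y^2\le\rho_n(y)$. Hence $\eta_n(m^{1/4})=0$ requires $\gamma\ge m^{(1+\alpha)/2}$.

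If $\eta_n(y)>0$, the first-order condition gives $y-\eta_n(y)\ge\alpha\gamma m^{-\alpha}y^{2\alpha-1}$. At $y=\sqrt m$, condition (ii) therefore requires $\gamma=o(\sqrt m)$. The two requirements are incompatible. When $\gamma=o(\sqrt m)$, we have $\eta_n(m^{1/4})>0$ for all large $m$, and the model of Lemma 1(ii) gives $P(\hat r=p)\to1$. ■

**Proof of Theorem 2:** For $M$ of rank $r$ we have $y_{r+1}\le\|Z\|_{op}$, with equality at $M=0$. So (i) is equivalent to the first part of (2.6).

Put $w(y)=\nu-\ell(y,\eta^*(y))$, so that

$$\ell(y,c)-\nu=\{c-\eta^*(y)\}^2-w(y). \tag{B.1}$$

By Lemma 2, $w(y)$ and $y-\eta^*(y)$ are bounded and uniformly continuous on $[b,\infty)$.

*Sufficiency.* Condition (ii) implies that $w\ge0$ and that $\sup_y\{y-\eta_n(y)\}$ is eventually bounded. By compactness, it suffices to bound the risk along sequences with a fixed rank $r$ and strengths converging in $[0,\infty]$. We examine the terms of (A.2).

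- A term with $\bar x_j>x_c$ is at most $\nu+o_p(1)$ by (ii).
- If $j\le r$ and $\bar x_j\le x_c$, then $y_j\to_pb$. With probability tending to one, $\eta_n(y_j)\le\eta_n(b+\varepsilon)\le\eta^*(b+\varepsilon)+w(b+\varepsilon)^{1/2}+o(1)$. Letting $\varepsilon\downarrow0$, the term is at most $x_c^2+w(b)+o_p(1)=\nu+o_p(1)$.
- A term with $j>r$ is zero with probability tending to one by (i).

Uniform integrability now gives (2.6).

*Necessity of (ii).* Assume (2.6), and suppose that $\ell(t_n,\eta_n(t_n))\ge\nu+\delta$ along a subsequence, where $t_n\ge b+\varepsilon$ and $\delta>0$. We may assume that $t_n$ converges in $(b,\infty]$ and that $s\{\eta_n(t_n)-\eta^*(t_n)\}\ge0$ for a fixed sign $s=\pm1$.

For $0<\varepsilon'<\varepsilon$, choose $M$ of rank one with $\psi(x_1)=t_n+s\varepsilon'$. By Lemma 4(i) and monotonicity, $s\{\eta_n(y_1)-\eta_n(t_n)\}\ge0$ with probability tending to one. If $\varepsilon'$ is small, (B.1) and uniform continuity then give $\ell(y_1,\eta_n(y_1))\ge\nu+\delta/2$ with probability tending to one.

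We also have $y_j-\eta_n(y_j)\le\|\hat M-M\|+\|Z\|_{op}=O_p(1)$, so (A.2) applies. Its terms are nonnegative. Hence the limit inferior of the risk is at least $\nu+\delta/2$, contradicting (2.6).

*Selection.* Choose $x$ with $\nu<x^2<\liminf x_r^2$. Since $x_c^2=\nu-w(b)\le\nu$, we have $\ell(\psi(x),0)=x^2>\nu$. By (ii), $\eta_n(\psi(x))>0$ for large $m$. Lemma 4(i) gives $P\{y_r>\psi(x)\}\to1$. Together with (i), this proves $P(\hat r=r)\to1$.

*Existence.* If $w\ge0$, then $\eta^*(y)1\{y>b+\varepsilon_n\}$ is a rule by Lemma 2(ii). It satisfies (i) and (ii) when $\varepsilon_n\downarrow0$ slowly.

If $w(y)<0$ for some $y>b$, take $M$ of rank one with $x_1^2=\theta(y)$. For any weights $c_j$, the loss is at least

$$\|M\|^2-\sum_{j\le p}(u_j'Mv_j)^2\to_p\theta(y)-\eta^*(y)^2>\nu.\qquad ■$$

**Proof of Corollary 1:** For i.i.d. errors, $\mu$ is the Marchenko–Pastur law for singular values. With $q=\beta/\theta(y)\in(0,\sqrt\beta)$, the known formulas are

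$$y^2=\theta+\nu+q,\qquad y\eta^*=\theta-q \tag{B.2}$$

(Gavish and Donoho, 2017). Put $h=y(y-c)$. Substitution in (2.5) gives

$$y^2\{\ell(y,c)-\nu\}=(h-\nu-2q)^2-(\nu^2-3\beta)-\nu q-q^2. \tag{B.3}$$

For $h=\nu$ the right side is convex in $q$. It is negative at $q=0$. At $q=\sqrt\beta$ it equals $6\beta-\nu\sqrt\beta-\nu^2$, which is nonpositive because $\nu\ge2\sqrt\beta$. So the stated rule satisfies Theorem 2(ii). It satisfies Theorem 2(i) by the bound

$$P(\|e\|_{op}>\sqrt m+\sqrt n+t)\le e^{-t^2/2} \tag{B.4}$$

of Davidson and Szarek (2001).

Any limit rule has $\ell(y,\eta(y))\le\nu$ for $y>b$. Letting $y\to\infty$ in (B.3) gives (2.7).

Each of the listed rules has the form $\tau\eta_1(y/\tau)$, where $\eta_1$ is a fixed rule and $\tau$ is the threshold. Theorem 2(i) keeps $\tau$ away from zero, and Theorem 2(ii) keeps it bounded. Along a subsequence on which $\tau$ converges, the limit rule has $y\{y-\eta(y)\}\to\infty$ for the bridge and the LASSO. For the other three rules this quantity is eventually zero. Both cases contradict (2.7).

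Part (ii) follows from Lemma 2(iii) and Theorem 2. ■

**Proof of Theorem 3:**

*Part (i), upper bound.* This half is the standard subgradient argument (Oymak and Hassibi, 2016). By invariance, take $M$ to be nonnegative diagonal and supported on the first $r$ entries.

Soft thresholding at $\tau$ maps $M+(\tau I_r\oplus B)$ to $M$ whenever $\|B\|_{op}\le\tau$. It is 1-stable, so its loss is at most $\|Z-(\tau I_r\oplus B)\|^2$. Minimize over $B$ and take expectations. Since $EZ_{ij}=0$ and $EZ_{ij}^2=E\|Z\|^2/(mn)$, we obtain the expression in (2.8).

*Part (i), lower bound.* Let $f$ be as in Lemma 5(ii), with $L=1$ and maximal risk $\bar R<\infty$. Put $H(Y)=Y-f(Y)$. Then $H$ is 2-Lipschitz, and (A.5) gives

$$H(Y)=\sum_jd_ju_jv_j',\qquad d_1\ge\dots\ge d_m\ge0. \tag{B.5}$$

For $\operatorname{rank}M\le r$, stability gives $\|H(M)\|\le K\equiv\bar R^{1/2}+E\|Z\|$.

Let $\mathcal D$ be the space of diagonal matrices supported on the first $r$ entries, and let $A=\operatorname{diag}(r,\dots,1)\oplus0$. By the Arzelà–Ascoli theorem, $H(aA+\cdot)$ converges locally uniformly to a map $H_\infty$ along some sequence $a\to\infty$.

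For fixed $W$ and $j\le r$, the $j$th singular vectors of $aA+W$ converge to the $j$th coordinate vectors, up to a common sign. By (B.5), $H_\infty$ therefore takes values in the closed convex cone

$$\mathcal K=\{\operatorname{diag}(d_1,\dots,d_r)\oplus B:\ \|B\|_{op}\le\min_jd_j\}.$$

For all $D\in\mathcal D$ we have $\|H_\infty(D)\|\le K$. By Fatou's lemma, we also have $E\|Z-H_\infty(D+Z)\|^2\le\bar R$.

Average $H_\infty(D+\cdot)$ over $D$ in a cube of $\mathcal D$, and let the side of the cube diverge along a subsequence on which the averages converge. The limit $\bar H$ has four properties:

- It takes values in $\mathcal K$.
- It satisfies $\bar H(W+D)=\bar H(W)$ for all $D\in\mathcal D$.
- The map $W\mapsto W-\bar H(W)$ is 1-stable.
- $E\|Z-\bar H(Z)\|^2\le\bar R$, by Jensen's inequality and Fatou's lemma.

The second and third properties give, for every real $t$ and every $D\in\mathcal D$,

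$$\|W+tD-\bar H(W)+\bar H(0)\|^2\le\|W+tD\|^2.$$

The difference between the two sides is affine in $t$, so its slope is zero. Hence $\bar H(W)-\bar H(0)$ is orthogonal to $\mathcal D$. In other words, the entries $d_1,\dots,d_r$ of $\bar H(W)$ do not depend on $W$. With $\tau=\min_jd_j$,

$$\bar R\ge\frac{r(m+n-r)}{mn}E\|Z\|^2+r\tau^2+E\min_{\|B\|_{op}\le\tau}\|Z_{22}-B\|^2.$$

This proves (2.8).

*Part (ii), upper bound.* The function $(y-b)_+$ gives a finite supremum in (2.9), and the minimum is attained by the Arzelà–Ascoli theorem. Let $\eta$ be a minimizer, extended by zero to negative arguments. By (B.1), $|y-\eta(y)|$ is bounded.

With $\varepsilon_n$ as in Section 2.3, take $f(Y)=\sum_{j\le m}\eta(y_j-\varepsilon_n)u_jv_j'$. This estimator is $L$-stable. Its components beyond the $r$th have squared norm at most $L^2m(\|Z\|_{op}-b-\varepsilon_n)_+^2$, whose mean tends to zero.

Apply Lemma 4 with $p=r$ to the remaining components, along any sequence with convergent strengths. A term of (A.2) with $\bar x_j>x_c$ is at most $R(L)+o_p(1)$. Any other term is at most $x_c^2+o_p(1)$, and $x_c^2=\ell(b,0)\le R(L)$. Uniform integrability and compactness give $\limsup R_{m,n}(L,r)\le rR(L)$.

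*Part (ii), lower bound.* Take estimators as in Lemma 5(ii) whose maximal risks converge, along a subsequence, to $r\bar R=\liminf R_{m,n}(L,r)$. For $x\ge0$, let $M_x=xI_r\oplus0$. Write $y_j(x)$ and $c_j(x)$ for the singular values and weights at $M_x+Z$. For each fixed $x$, $E\|c(x)\|^2$ is bounded. Define

$$\zeta_n(x)=\frac1rE\sum_{j\le r}c_j(x).$$

Let $Z^-$ be $Z$ with its first $r$ columns set to zero. Let $\delta_n$ be the largest gap between its consecutive singular values. Assumptions 3–4 give $E\delta_n\to0$. By interlacing, for every $x$,

$$\sigma_j(Z^-)\le y_j(x)\le\sigma_{j-r}(Z^-),\qquad j>r. \tag{B.6}$$

We first show that the weights beyond the $r$th are negligible. By (B.6), consecutive $y_j(x)$ with $j>r$ differ by at most $(r+1)\delta_n$. Every such $j$ lies in a run of $J$ consecutive indices above $r$, and some index in the run has weight at most $\|c(x)\|/\sqrt J$ in absolute value. Thus (A.5) gives

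$$\max_{j>r}|c_j(x)|\le\|c(x)\|/\sqrt J+LJ(r+1)\delta_n.$$

Letting $m\to\infty$ and then $J\to\infty$ shows that $E\max_{j>r}|c_j(x)|\to0$. At $x=0$, all of $y_1,\dots,y_{r+1}$ tend to $b$, so (A.5) also gives $\zeta_n(0)\to0$.

Next we compare two strengths $x$ and $x'$. The intervals in (B.6) have length at most $r\delta_n$ and total length at most $r\|Z\|_{op}$. Hence

$$\sum_{j>r}\{y_j(x)-y_j(x')\}^2\le r^2\delta_n\|Z\|_{op}\to_p0.$$

By Lemma 4(i), the distance between the two full vectors of singular values converges in probability to $\sqrt r\,|\psi(x)-\psi(x')|$. By Mirsky's inequality, this distance never exceeds $\sqrt r\,|x-x'|$.

Since $c$ is an $L$-Lipschitz function of the singular values, each $\zeta_n$ is $L$-Lipschitz. A subsequence converges to a function $\zeta$ with

$$\zeta(0)=0,\qquad |\zeta(x)-\zeta(x')|\le L|\psi(x)-\psi(x')|.$$

Therefore $\zeta=\eta\circ\psi$ for an $L$-Lipschitz $\eta$ that vanishes on $[0,b]$.

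Finally, the risk at $M_x$ equals

$$rx^2+E\sum_j(c_j^2-2c_ju_j'M_xv_j).$$

Since $\sum_j|u_j'M_xv_j|\le rx$, the terms with $j>r$ contribute at least $-o(1)$. For $j\le r$, the bounded variables $u_j'M_xv_j$ converge to $\eta^*(\psi(x))$ by Lemma 4(i). By Jensen's inequality, the risk is at least

$$r\{x^2-2\zeta_n(x)\eta^*(\psi(x))+\zeta_n(x)^2\}-o(1).$$

It follows that $\bar R\ge\ell(\psi(x),\eta(\psi(x)))$ for all $x>x_c$. Hence $\bar R\ge R(L)$. ■

**Proof of Corollary 2:** By (B.2),

$$\eta^*(y)=\big[\{y-(1-\beta)/y\}^2-4\beta\big]^{1/2}.$$

This is a composition of increasing concave functions. So $\eta_L$ is increasing and concave on $[b,\infty)$, with initial slope at most $L$, and it is therefore $L$-Lipschitz. Every competitor in (2.9) is bounded by $L(y-b)$. By (B.1), $\eta_L$ minimizes $\ell(y,\cdot)$ under that bound at every $y$.

For $L=1$, we have $y-\eta^*=(\nu+2q)/y\le b$, so $\eta_L(y)=y-b$. Equation (B.2) gives

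$$\ell(y,y-b)=\nu+b^2+3q-2b(\nu+2q)/y.$$

We have $qy=\{q(\beta+\nu q+q^2)\}^{1/2}\le\sqrt\beta\,b$ and $3\sqrt\beta\le2\nu$. Hence $\ell(y,y-b)\le\nu+b^2$, with equality in the limit $y\to\infty$.

Lemma 2(iii) gives $R(L)\ge\nu$. By (B.3), the equation $\ell(y,c)=\nu$ has a root on each side of $\eta^*(y)$. So $R(L)=\nu$ exactly when $L(y-b)\ge c_-(y)$ for all $y>b$. The root $c_-(y)$ is negative near $b$ and equals $y-O(1/y)$ for large $y$. Hence $1<L^*<\infty$.

For $\beta=1$ and $y=x+1/x$, we have $c_-(y)=x-2/x$, and

$$\frac{c_-(y)}{y-2}=2-\frac{(x-2)^2}{(x-1)^2}.$$

The maximum is 2, attained at $x=2$. ■

**Proof of Theorem 4:** We work in the units of $X$ and write $s_j=\sqrt n\,y_j$.

*Part (i).* The rule is 2-Lipschitz, so Lemma 5(i) gives stability. The selection statements follow from (B.4) and Weyl's inequality.

The residual is $H(X)=\sum_jg(s_j)u_jv_j'$, where $g(s)=\min(s,\kappa/s)$. By Stein's identity, the risk is $mn+E(\|H\|^2-2\operatorname{div}H)$. Almost everywhere,

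$$\operatorname{div}H=\sum_j\Big\{g'(s_j)+(n-m)\frac{g(s_j)}{s_j}\Big\}+2\sum_{j<k}\frac{s_jg(s_j)-s_kg(s_k)}{s_j^2-s_k^2}$$

(Candès, Sing-Long and Trzasko, 2013).

Put $D_k=(m-k)(n-k)$. The terms involving only indices above $\hat r$ add up to $D_{\hat r}$. All other pair terms are nonnegative, because $sg(s)$ is nondecreasing. Therefore

$$\|H\|^2-2\operatorname{div}H\le\sum_{j>\hat r}s_j^2-2D_{\hat r}+\kappa\{\kappa-2(n-m-1)\}\sum_{j\le\hat r}s_j^{-2},$$

and the last term is nonpositive.

For $\hat r<j\le r$ we have $s_j^2\le\kappa\le2(m+n-2j+1)=2(D_{j-1}-D_j)$. Hence

$$\|H\|^2-2\operatorname{div}H\le\sum_{j>r}s_j^2-2D_r+2mn\,1\{\hat r>r\}.$$

It remains to show that $E\sum_{j>r}s_j^2\le D_r$. Rotate so that the last $m-r$ rows are pure noise, and project all rows on the span of the first $r$. This gives an approximation of rank at most $r$ whose squared error is $\chi^2_{D_r}$. The risk bound follows, since $mn-D_r=r(m+n-r)$.

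*Part (ii).* The condition $\beta>1/9$ is equivalent to $b^2>2(1-\beta)$. We can therefore choose $\vartheta>0$, and then small $\delta\in(0,\beta)$ and $\varepsilon>0$, such that

$$\vartheta>1-\beta+\delta,\qquad (\sqrt\vartheta+2\sqrt\delta)^2+(\sqrt{1-\beta}+\sqrt\delta)^2<(b-\varepsilon)^2. \tag{B.7}$$

Since $\|Z\|_{op}\to_pb$, the hypothesis implies $\eta_n(b-\varepsilon)=0$ for large $m$.

Let $k=\lfloor\delta n\rfloor$. Take the common component to be diagonal, with entries $(m-k)a,\dots,2a,a$ followed by $k$ entries equal to $\sqrt{n\vartheta}$. The lower right $k\times(n-m+k)$ block $X_{22}$ does not depend on $a$. Apply (B.4) separately to the errors in its first $k$ columns and in its remaining columns. By (B.7), the event $\mathcal A=\{\|X_{22}\|_{op}<\sqrt n(b-\varepsilon)\}$ has probability tending to one.

Fix $m$ and $n$, and let $a\to\infty$. By Lemma 3, the last $k$ singular values converge to those of $X_{22}$. On $\mathcal A$ they are therefore eventually set to zero. The same lemma shows that, outside the lower right block, the error of the best rank $m-k$ approximation converges to $e$.

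We may assume that the maximal risk is finite. The amounts by which the first $m-k$ singular values are shrunk are then bounded in probability as $a\to\infty$. Their singular vectors converge to coordinate vectors, so in the limit the shrinkage affects only diagonal entries.

The event $\mathcal A$ is independent of the errors outside the lower right block. Fatou's lemma gives

$$\sup_MnE\|\hat M-M\|^2\ge P(\mathcal A)\{mn-k(n-m+k)-m+kn\vartheta\}.$$

After division by $mn$, the right side tends to $1+\delta(\vartheta-1+\beta-\delta)/\beta$, which exceeds one by (B.7). ■
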